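\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\title{Why iterated correlations converge from a random start\\ and where they end up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The clustering method CONCOR repeatedly replaces a matrix by the correlation matrix of its rows. Since 1968 the iterates have been observed to converge to a matrix with entries $\pm1$. Published global results cover only orders $n\le4$, and experiments have suggested that the number of iterations does not depend on $n$. We determine the behavior of the method on large Gaussian matrices. With probability tending to one, the iterates converge to a $\pm1$ matrix. The resulting partition agrees, on all but a vanishing fraction of the objects, with the signs of the first principal component of the doubly centered data. It emerges after $(2/3+o(1))\log_2n$ iterations. In particular, the basins of the $\pm1$ matrices fill all but a vanishing fraction of the volume of the set of correlation matrices, and the proposed dimension-independent bound is false. The proof develops an idea of Yu and Zhang on token similarity in Transformers: a power method drives the collapse, and row normalization does not change its outcome.
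\end{abstract}

\maketitle

\section{Introduction}

Iterated correlation was introduced by McQuitty~\cite{McQ}. Breiger, Boorman and Arabie~\cite{BBA} named it CONCOR and made it a standard tool for partitioning social networks, and it also underlies Chen's generalized association plots~\cite{Chen}. These uses depend on an empirical fact: after a few iterations, the objects separate into two perfectly anticorrelated groups.

\subsection{Iterated Correlation}

\begin{definition}
For a real matrix $A$ with $n$ nonconstant rows, $F(A)\in\R^{n\times n}$ is the matrix of Pearson correlations between the rows. The CONCOR sequence of $A$ is
\[
R_0=F(A),\qquad R_{k+1}=F(R_k).
\]
A sign matrix is a matrix $\sigma\sigma^T$ with $\sigma\in\{\pm1\}^n$ nonconstant.
\end{definition}

The sequence is defined for all $k$ unless $R_0=\One\One^T$ \cite{AH2}. Does it converge to a sign matrix? Which one does it select? How long does that take? We answer these three questions for large Gaussian $A$.

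\subsection{Related Works}

Kruskal~\cite{Kru} gave a local convergence argument near each sign matrix, whose estimate was corrected in~\cite{AH3}. Schwartz~\cite{Sch} analyzed iterated \emph{covariances} through matrix powers and related them to the first principal component. For correlations the diagonal normalization changes at every step, and he left convergence unproved. Chen~\cite[\S3.2]{Chen} posed the question again.

Alhajj Hassan~\cite{AH2} proved global convergence for $n=3$, and Cheng et al.~\cite{Cheng} proved it for $n=4$. In both cases the limit is a sign matrix for almost every initial correlation matrix. Their proofs are case analyses specific to those orders, and \cite{Cheng} notes that it gives no rule for which sign matrix is reached. For large $n$ the evidence is numerical. From experiments on random square matrices up to $n=2000$, \cite{AH1} proposes as ``Law IV'' that the number of iterations is bounded independently of $n$.

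Our approach comes from Yu and Zhang~\cite{YZ}. They explain the collapse of tokens in deep Transformers as a power method, and measure it by the ratio of the growth factors along and across a leading subspace. They argue that layer normalization does not interfere, because on random data its diagonal factor is nearly scalar. They also introduce a partial centering of the tokens, called de-escalation. We use all three ingredients. The claim about normalization is informal in~\cite{YZ}, and proving its counterpart for CONCOR is most of our work.

Other borrowed ideas are the following. The recursion \eqref{eq:M} and the quadratic decay of small eigenvalues appear for $n=4$ in~\cite{Cheng}. Deducing almost everywhere convergence from volume expansion is in the spirit of Rantzer~\cite{Ran}. The expansion in Appendix~\ref{app:prod} is a discrete Duhamel argument.

\subsection{Contributions}

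\begin{itemize}
\item We prove that CONCOR converges to a sign matrix with probability tending to one, for Gaussian data and for a uniformly random correlation matrix (Theorem~\ref{thm:main}, Corollary~\ref{cor:vol}).
\item We identify the limit up to $n^{1-c}$ objects. It is the partition predicted by the covariance iteration, although the normalizations perturb the spectrum by much more than its top gap.
\item We locate the transition at $(2/3+o(1))\log_2n$ iterations. We also disprove Law IV for the entry distribution for which it was stated (Proposition~\ref{prop:unif}).
\end{itemize}

\subsection{Notation}

Let $e=\One/\sqrt n$ and $H=I-ee^T$, and let $\mathbf e_a$ be the coordinate vectors. The norm $\|\cdot\|$ is Euclidean or spectral, and $\circ$ is the entrywise product. For $\tau\in\R^n$ we put $\|\tau\|_\av=\frac1n\sum_i|\tau_i|$ and let $D_\tau$ be the diagonal matrix with diagonal $\tau$. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le(\log n)^Cb$, with $C$ an absolute constant. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$.

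A correlation matrix $R$ is the Gram matrix of unit vectors $x_1,\dots,x_n$, which we call tokens. Their mean is $m$ and their covariance matrix is $\Sigma$. The number $\|m\|^2=\One^TR\One/n^2$ is the token similarity of~\cite{YZ}.

\section{Analysis of Escalation in CONCOR}

\subsection{The Iteration as a Matrix Product}

\begin{assumption}\label{ass}
The matrix $A\in\R^{n\times p}$ has independent standard Gaussian entries, and $n\le p\le2n$.
\end{assumption}

Let $d=p-1$. In an orthonormal basis, the centered rows of $A$ form a standard Gaussian matrix $Z\in\R^{n\times d}$. Rotate $Z$ by the right singular vectors of $HZ$ and divide by the largest singular value of $HZ$. This gives
\begin{equation}\label{eq:Y}
Y=U\Lambda^{1/2}+e\gamma^T,\qquad \Lambda=\diag(\lambda_a),\quad 1=\lambda_1\ge\dots\ge\lambda_d\ge0 .
\end{equation}
The first $n-1$ columns of $U$ can be taken to be a uniformly random, positively oriented orthonormal basis of $e^\perp$, independent of $(\Lambda,\gamma)$. The other columns are zero. The first column $u$ is the leading left singular vector of the doubly centered matrix $A$, that is, its first principal component.

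Let $y_i$ be the rows of $Y$. Since $F(R)$ is $RHR$ scaled to unit diagonal, the tokens of $R_k$ are $M_k^{1/2}y_i/\|M_k^{1/2}y_i\|$, where $M_0=I$ and
\begin{equation}\label{eq:M}
M_{k+1}=M_kB_kM_k,\qquad B_k=Y^T(I+D_{\delta_k})^{-1/2}H(I+D_{\delta_k})^{-1/2}Y .
\end{equation}
Here $\delta_k\in\R^n$ is the mean-zero vector defined by
\[
1+[\delta_k]_i=\frac{y_i^TM_ky_i}{\frac1n\sum_jy_j^TM_ky_j}.
\]
Up to a scalar, $M_{k+1}$ equals $M_k^{1/2}\Sigma M_k^{1/2}$.

Put $E_k=B_k-\Lambda$, which vanishes if $\delta_k=0$. Let $\nu(s)$ be the exponent of $2$ in $s$. With $N=2^k$, unfolding \eqref{eq:M} gives
\begin{equation}\label{eq:prod}
M_k=(\Lambda+E_{\nu(N-1)})\cdots(\Lambda+E_{\nu(2)})(\Lambda+E_{\nu(1)}).
\end{equation}

\subsection{How Squaring Drives Escalation}

\subsubsection{An intuitive interpretation}
Without the $E_j$, the product \eqref{eq:prod} is $\Lambda^{N-1}$. Since $1-\lambda_a\approx(a/n)^{2/3}$, its effective rank is about
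\[
r=r_k:=nN^{-3/2},
\]
which reaches one at $N=n^{2/3}$.

However, $E_0$ has norm about $n^{-1/2}$ and occurs in half of the factors. This is far larger than the gap $1-\lambda_2\approx n^{-2/3}$, so closeness of the normalization to a scalar is not enough. We show that $E_j$ is much smaller \emph{between leading eigenvectors} than it is in norm, and that this property survives the feedback from $M_k$ to $\delta_k$.

\subsubsection{A theoretical analysis}
Fix $\varepsilon\in(0,10^{-4})$. Let $k_1$ be the largest $k$ with $2^k\le n^{2/3-\varepsilon}$, so that $r_{k_1}\asymp n^{3\varepsilon/2}$. Put $\phi(s)=s^{-3/4}$, so that $r=n\phi(N)^2$. We use three published facts.
\begin{itemize}
\item \emph{Rigidity} \cite[Theorem 2.10]{BEKYY}. For each $\varepsilon'>0$, w.h.p.\ and for all $a\le n/2$, the $a$-th largest eigenvalue of $Z^THZ/n$ lies within $n^{-2/3+\varepsilon'}a^{-1/3}$ of the corresponding Marchenko--Pastur quantile.
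\item \emph{Edge limit} \cite[Theorem 1.4]{RRV}. On the scale $n^{-2/3}$, the two largest of these eigenvalues converge jointly in law to two almost surely distinct values.
\item \emph{Concentration} \cite[Theorem 5.17]{Mec}. A function of $U$ that is $1$-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2\exp(-cnt^2)$.
\end{itemize}
Rigidity gives $1-\lambda_a\asymp(a/n)^{2/3}$ for $n^\varepsilon\le a\le n/2$. Consequently, w.h.p.,
\begin{equation}\label{eq:spec}
\tr\Lambda^{s-1}\asymp n\phi(s)^2\quad(1\le s\le4\cdot2^{k_1}),\qquad 1-\lambda_2\ge n^{-2/3-\varepsilon/16}.
\end{equation}
The vector $\gamma$ is a standard Gaussian vector divided by a number of order $\sqrt n$. So w.h.p.\ $\|\gamma\|\lesssim1$, $\|\gamma\|_\infty\lessapprox n^{-1/2}$ and $\|Y\|\lesssim1$. In the estimates below we condition on a pair $(\Lambda,\gamma)$ with all these properties.

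\begin{definition}
Let $G=\diag(a/n)_{a\le d}$ and $\|x\|_*=\|G^{1/2}x\|$. For a symmetric matrix $E$, let $\langle E\rangle_r$ be the least $K$ such that, for all $x$ and $z$,
\[
|x^TEz|\le K\Big(r^{-1/2}\big(\|x\|_*\|z\|+\|x\|\|z\|_*\big)+r^{-3/4}\|x\|\|z\|\Big).
\]
For $\tau\in\R^n$, let $[\tau]_r=r^{1/2}\|\tau\|_\infty+\langle Y^TD_\tau Y\rangle_r$.
\end{definition}

Both norms are nondecreasing in $r$. The norm $\|\cdot\|_*$ is small on leading eigenvectors, and $r^{-3/4}$ lies below the top gap of $\Lambda^{N-1}$, which is about $r^{-2/3}$. Since $a\lambda_a^{s-1}\le\tr\Lambda^{s-1}$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:decay}
\|G\Lambda^{s-1}\|\lesssim\phi(s)^2,\qquad |\gamma^Tz|\lessapprox\|z\|_* .
\end{equation}

The next lemma collects all the randomness needed up to step $k_1$. Put $W_s=Y\Lambda^{s-1}Y^T$.

\begin{lemma}\label{lem:rand}
W.h.p.\ the following hold for all $k\le k_1$.
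\begin{enumerate}
\item[(a)] $[W_s]_{ii}\lessapprox\phi(s)^2$ for all $i$ and all integers $1\le s\le N$.
\item[(b)] $[\tau]_r\lessapprox r^{1/2}\|\tau\|_\infty+r^{3/4}\|\tau\|_\av$ for all $\tau\in\R^n$.
\item[(c)] The vector $q^0=\frac nr\diag W_N$ has mean $\asymp1$, and $[Hq^0]_r\lessapprox1$.
\item[(d)] For each integer $1\le s\le N/2$ there is a scalar $a_s$, with $|a_s|\lessapprox\phi(s)^2$, such that
\[
\Big\|\frac nr(W_s\circ W_{N-s})\tau-a_s\tau\Big\|_\av\lesssim r^{-1/2}\|\tau\|_\infty\quad\text{for all }\tau\perp\One .
\]
\end{enumerate}
\end{lemma}

Part (d) says that an earlier normalization error returns essentially as a multiple of itself, so it does not become aligned with the leading eigenvectors. This leads to the first phase of the analysis. Let $n_0=\lfloor n^{1/10}\rfloor$, and let $P$ be the projection onto the coordinates $a>n_0$.

\begin{proposition}\label{prop:lin}
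W.h.p., for all $k\le k_1$,
\[
[\delta_k]_{r}\le n^{o(1)},\qquad \|R_k\|\lesssim n/r .
\]
Moreover, for $k=k_1$,
\[
\|M_k-\Lambda^{N-1}\|\le n^{o(1)}r^{-3/4},\qquad \tr M_k\lesssim r,\qquad \tr(PM_k)\lesssim r^2/n_0 .
\]
\end{proposition}

After step $k_1$ the normalization ceases to be nearly scalar, but it still leaves the leading direction in place.

\begin{proposition}\label{prop:nonlin}
W.h.p., the tokens satisfy $\|m\|\le n^{-1/100}$ for all $k\ge k_1$. Moreover, for all $k\ge(2/3+7\varepsilon)\log_2n$, we have $\tr M_k\le(1+1/n)\|M_k\|$, and $M_k$ has a leading unit eigenvector $w$ with $\|w-\mathbf e_1\|\lesssim n^{-\varepsilon/20}$.
\end{proposition}

This does not yet give convergence, since a few rows $y_i$ could stay almost orthogonal to $w$ forever. The next proposition excludes that possibility.

\begin{proposition}\label{prop:null}
Fix $n\ge3$ and $p$. Under Assumption~\ref{ass}, almost surely, if $\|m\|\le1/20$ for all large $k$, then $R_k$ converges to a sign matrix.
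\end{proposition}

Proposition~\ref{prop:nonlin} is proved in the next subsection. The other three statements are proved in the Appendix. Together they give our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Let $u$ be the leading left singular vector of the doubly centered matrix $A$, and let $\sigma^0=\operatorname{sign}(u)$. For each $\alpha>0$ there is $c>0$ such that, with probability tending to one as $n\to\infty$:
\begin{enumerate}
\item $R_k$ converges to a sign matrix $\sigma\sigma^T$ as $k\to\infty$;
\item $\|R_k\|_F\le n^{1-c}$ for all $k\le(2/3-\alpha)\log_2n$;
\item $\|R_k-\sigma^0(\sigma^0)^T\|_F\le n^{1-c}$ for all $k\ge(2/3+\alpha)\log_2n$.
\end{enumerate}
In particular, up to a global sign, $\sigma$ and $\sigma^0$ differ in at most $n^{1-c}$ coordinates.
\end{theorem}

A sign matrix has Frobenius norm $n$, so (2) and (3) describe an abrupt transition.

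\begin{proof}
Take $\varepsilon\le\alpha/7$. Part (1) follows from Propositions~\ref{prop:nonlin} and~\ref{prop:null}. Part (2) follows from $\|R_k\|_F^2\le\|R_k\|\tr R_k\lesssim n^2/r_k$.

For (3), put $\zeta=n^{-\varepsilon/20}$ and $M=M_k/\|M_k\|$. Since $Y\mathbf e_1=u+\gamma_1e$, Proposition~\ref{prop:nonlin} gives $\|YM^{1/2}-uw^T\|_F\lesssim\zeta$. The vector $u$ is uniform on the unit sphere of $e^\perp$. Hence w.h.p.\ $nu_i^2\ge\zeta$ for all but $O(n\sqrt\zeta)$ indices. For each $i$,
\[
\|x_i-\sigma^0_iw\|\le2\|M^{1/2}y_i-u_iw\|/|u_i| .
\]
It follows that $\sum_i\|x_i-\sigma_i^0w\|^2\lesssim n\sqrt\zeta$, and so $\|R_k-\sigma^0(\sigma^0)^T\|_F\lesssim n\zeta^{1/4}$. Letting $k\to\infty$ gives the last assertion.
\end{proof}

\subsection{Normalization Does Not Change the Leading Direction}

In the second phase $M_k$ lives essentially on $n_0$ coordinates. There are then so many tokens per parameter that a law of large numbers holds for all $M$ at once. For $M\succeq0$, let $S(M)=\E[zz^T/\|z\|^2]$, where $z\sim\mathcal N(0,M)$.

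\begin{lemma}\label{lem:mf}
Let $M\succeq0$ have eigenvalues $1=\mu_1\ge\mu_2\ge\cdots$.
\begin{enumerate}
\item[(a)] $S(M)$ is diagonal in an eigenbasis of $M$. Its eigenvalues $s_a$ satisfy $s_1\ge1/(2\tr M)$ and $s_a\le\sqrt{\mu_a}\,s_1$.
\item[(b)] W.h.p., for all such $M$ with $\tr(PM)\le n^{-1/20}$ and all $My_i\ne0$, the tokens $M^{1/2}y_i/\|M^{1/2}y_i\|$ satisfy $\|m\|+\|\Sigma-S(M)\|\le n^{-1/100}$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix.

\begin{proof}[Proof of Proposition~\ref{prop:nonlin}]
Rescale each $M_k$ to norm one. Write $M,M'$ for consecutive iterates and $w,w'$ for their leading eigenvectors, with suitable signs. Put $\eta=n^{-1/200}$, and suppose that
\begin{equation}\label{eq:stay}
\tr M\le n^{2\varepsilon},\qquad \tr(PM)\le n^{-1/20}.
\end{equation}
Lemma~\ref{lem:mf} gives $\|\Sigma-S(M)\|\le\eta s_1$. Since $M'\propto M^{1/2}\Sigma M^{1/2}$, the Weyl and Davis--Kahan inequalities give
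\begin{equation}\label{eq:step}
M'\preceq(1+3\eta)M,\qquad \mu_2'\le\mu_2^{3/2}+3\eta,\qquad \|w'-w\|\lesssim\frac{\eta}{1-\mu_2}.
\end{equation}
Now compare, as in~\cite{YZ}, the growth along $w$ with the growth across $w$. In $M^{1/2}\Sigma M^{1/2}$, the entry along $w$ is at least $s_1(1-\eta)$. The trace on $w^\perp$ is at most $s_1(\sqrt{\mu_2}+\eta)(\tr M-1)$. Hence
\begin{equation}\label{eq:esc}
\max\big\{\tr M'-1,\ \sin^2\angle(w,w')\big\}\le2(\sqrt{\mu_2}+\eta)(\tr M-1).
\end{equation}

At $k=k_1$, \eqref{eq:spec} gives $1-\lambda_2^{N-1}\gtrsim n^{-17\varepsilon/16}$. The error in Proposition~\ref{prop:lin} is only $n^{-18\varepsilon/16+o(1)}$. So at this step
\[
1-\mu_2\ge n^{-2\varepsilon},\quad \|w-\mathbf e_1\|\le n^{-\varepsilon/20},\quad \tr M\lesssim n^{3\varepsilon/2},\quad \tr(PM)\le n^{-1/15}.
\]
By \eqref{eq:step}, both traces at most double during the next $\log_2n$ steps, so \eqref{eq:stay} holds throughout them.

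While $\mu_2\ge1/2$, the gap $1-\mu_2$ grows by a factor at least $5/4$ per step. This lasts at most $7\varepsilon\log_2n$ steps. After $O(\log\log n)$ further steps we have $\mu_2\le6\eta$, and this bound persists. The factor in \eqref{eq:esc} is then at most $n^{-1/500}$, so $\tr M-1\le1/n$ after $O(1)$ more steps. The total is at most $8\varepsilon\log_2n$ steps, during which $w$ moves by $O(\eta n^{2\varepsilon}\log n)$.

From then on, as long as \eqref{eq:stay} holds, \eqref{eq:esc} shows that $\tr M-1$ decays geometrically and that $w$ moves by $O(n^{-1/2})$ in total. Since $\|Pw\|^2\le\tr(PM)\le\|Pw\|^2+\tr M-1$, condition \eqref{eq:stay} holds forever. The bound on $\|m\|$ follows from Lemma~\ref{lem:mf}(b).
\end{proof}

\section{Consequences for Basins and Stopping Times}

\subsection{Volume of the Basins}
Let $\cE$ be the convex set of $n\times n$ correlation matrices. For $p>n$, the matrix $R_0$ has density proportional to $(\det R)^{(p-n-2)/2}$ on $\cE$ \cite[\S5.1]{Mui}. The choice $p=n+2$ gives the uniform distribution.

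\begin{corollary}\label{cor:vol}
The correlation matrices whose iterates converge to a sign matrix occupy a fraction $1-o(1)$ of the volume of $\cE$ as $n\to\infty$.
\end{corollary}

\subsection{The Number of Iterations}
For a fixed tolerance $t>0$, let $T$ be the least $k$ such that $\|R_{j+1}-R_j\|_F<t$ for all $j\ge k$. Law IV of~\cite{AH1} asserts that $T=O(1)$ for random square matrices.

For Gaussian entries, Theorem~\ref{thm:main} shows that some step after $(2/3-\alpha)\log_2n-1$ has size $\gtrsim n/\log n$. Thus $T\ge(2/3-o(1))\log_2n$ w.h.p. The experiments of~\cite{AH1} used uniform entries, and for these a short argument suffices.

A unit diagonal entry minus its row mean is at least $1-\|m\|$. So the centered rows of $R\in\cE$ have norms between $1-\|m\|$ and $\|R\|$. Also, $R^2-RHR$ is positive semidefinite of rank at most one. Writing $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue, we get, whenever $\|m\|\le1/10$,
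\begin{equation}\label{eq:square}
\lambda_{j+1}(R)^2/\|R\|^2\le\lambda_j(F(R))\le2\lambda_j(R)^2 .
\end{equation}

\begin{proposition}\label{prop:unif}
If $A\in\R^{n\times n}$ has independent entries uniform on $[-1,1]$, then $T\to\infty$ in probability.
\end{proposition}

\begin{proof}
By the Marchenko--Pastur law and the convergence of the largest eigenvalue~\cite{BS}, w.h.p.\ $\|R_0\|\le5$ and $R_0$ has at least $cn$ eigenvalues in $[1/8,1/4]$. Fix $k$. Since $\|m\|^2\le\|R\|/n$, induction with \eqref{eq:square} shows that $\|R_k\|=O_k(1)$, and that $R_k$ has at least $cn-k$ eigenvalues in $[c_k,1/4]$ for some $c_k>0$. The next step at least halves each of these. The Hoffman--Wielandt inequality gives $\|R_{k+1}-R_k\|_F\ge\frac12c_k\sqrt{cn-k}$.
\end{proof}

\subsection{Discussion}
At $n=2000$, $\frac23\log_2n$ is about $7.3$. Growth this slow is easily mistaken for boundedness.

Theorem~\ref{thm:main} has three limitations. It uses Gaussian entries. Its probability tends to one, so it does not assert almost everywhere convergence at a fixed $n$. Finally, it times the transition in normalized Frobenius norm. The last $o(n)$ rows are proved to converge, but we do not bound how long they take.

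\section{Conclusion}
On large Gaussian matrices, CONCOR converges with high probability, recovers the sign pattern of the first principal component up to a vanishing fraction, and does so in $(2/3+o(1))\log_2n$ iterations. The mechanism is the one proposed in~\cite{YZ} for Transformers. A power method selects the limit, and row normalization does not alter the selection.

\appendix
\section{Proofs of Results in Section 2}

Below, $L$ denotes a sufficiently large fixed power of $\log n$.

\subsection{Proof of Lemma~\ref{lem:rand}}

Let $U_i$ be the $i$-th row of $U$. It is uniform on a sphere of radius $\sqrt{1-1/n}$ in $\R^{n-1}$, and $y_i=\Lambda^{1/2}U_i+\gamma/\sqrt n$. Each event below fails with probability $O(n^{-10})$, which allows union bounds over $i$, $s$ and $k$.

\emph{(a)} By concentration, $\|\Lambda^{s/2}U_i\|$ lies within $L/\sqrt n$ of $(\tr\Lambda^s/n)^{1/2}$. Now use \eqref{eq:spec} and $\phi(s)\ge n^{-1/2}$.

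\emph{(b)} For a unit vector $x$, let $f(x)$ be $Ux$ with its coordinates clipped to $[-L/\sqrt n,L/\sqrt n]$. Then $\|Ux-f(x)\|$ is $1$-Lipschitz in $U$ and has mean at most $1/n$. The unit sphere of the first $\rho$ coordinates has an $n^{-2}$-net of size $n^{3\rho}$. Hence, on that whole sphere,
\begin{equation}\label{eq:flat}
\|Ux-f(x)\|\lessapprox\sqrt{\rho/n}.
\end{equation}
Splitting the coordinates into dyadic blocks, we can therefore write, for every $x\in\R^d$,
\[
Yx=f+g,\qquad \|f\|_\infty\lessapprox\|x\|/\sqrt n,\qquad \|g\|\lessapprox\|x\|_* .
\]
Here the term $e\gamma^Tx$ is placed in $f$. It follows that
\[
|x^TY^TD_\tau Yz|\lessapprox\|\tau\|_\av\|x\|\|z\|+\|\tau\|_\infty\big(\|x\|_*\|z\|+\|x\|\|z\|_*\big).
\]

\emph{(c)} Put $\pi_i=\frac nr(U_i^T\Lambda^NU_i-\frac1n\tr\Lambda^N)$. Then $\pi\perp\One$, and $\|\pi\|_\infty\lessapprox r^{-1/2}$ by the proof of (a). Since $|\gamma^T\Lambda^{N-1/2}U_i|\lessapprox n^{-1/2}$, we have
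\[
|q^0_i-r^{-1}\tr\Lambda^N-\pi_i|\lessapprox1/r .
\]
By (b) it remains to bound $\langle Y^TD_\pi Y\rangle_r$. The terms containing $e\gamma^T$ are controlled by \eqref{eq:decay}. By polarization and dyadic splitting, it suffices to prove that
\begin{equation}\label{eq:eth}
\Big|\sum_i\pi_i[Ux]_i^2\Big|\lessapprox r^{-1/2}\sqrt{\rho/n}+1/r
\end{equation}
for all unit $x$ supported on the first $\rho$ coordinates.

Let $\hat\pi$ be $\pi$ clipped at $\pm Lr^{-1/2}$. By \eqref{eq:flat} we may replace the sum in \eqref{eq:eth} by $\Theta(U)=\sum_i\hat\pi_i[f(x)]_i^2$. Each $\hat\pi_i$ is an $O(\sqrt{n/r})$-Lipschitz function of $U_i$, and $[f(x)]_i^2\le L^2/n$. So $\Theta$ has Lipschitz constant $\lessapprox r^{-1/2}$.

Up to $O(1/n)$, the mean of $\Theta$ is $\frac{n^2}r\operatorname{Cov}(U_1^T\Lambda^NU_1,(U_1^Tx)^2)$. This is $O(1/r)$, because for $v$ uniform on the unit sphere of $\R^h$,
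\[
\E[v^TQv\;v^TQ'v]=\frac{\tr Q\,\tr Q'+2\tr QQ'}{h(h+2)} .
\]
Concentration and the same net give \eqref{eq:eth}.

\emph{(d)} For $\sigma,\tau\in\{\pm1\}^n$, consider
\[
\sigma^T(W_s\circ W_{N-s})\tau=\tr(D_\sigma W_sD_\tau W_{N-s}).
\]
As a function of $U$, it has Lipschitz constant $\lesssim\|\Lambda^{N-s-1}\|_F\lesssim\sqrt r$. So it lies within $C\sqrt r$ of its mean except with probability $5^{-n}$. A union bound covers all $4^n$ pairs, and bilinearity extends the estimate to $\sigma,\tau\in[-1,1]^n$.

The matrix $\E[W_s\circ W_{N-s}]$ is invariant under even permutations. It therefore acts on $\One^\perp$ as a scalar, namely its diagonal entry minus its off-diagonal entry. By (a), this scalar is $\lessapprox\phi(s)^2\phi(N)^2$ in absolute value. Multiplying by $n/r$ and maximizing over $\sigma$ proves (d). \qed

\subsection{A Technical Lemma}\label{app:prod}

Fix $k\le k_1$, and suppose that $\langle E_j\rangle_{r_j}\le K$ for all $j<k$. For $1\le s<N$ put
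\[
\kappa_s=Kr_{\nu(s)}^{-1/2}=Kn^{-1/2}2^{3\nu(s)/4},\qquad \beta_s=Kr_{\nu(s)}^{-3/4}=Kn^{-3/4}2^{9\nu(s)/8}.
\]
Both are invariant under $s\mapsto N-s$. Let $\theta=Kr^{-1/2}$, so that $\kappa_1=\theta\phi(N)$. We use the elementary bounds
\begin{gather}
\phi(s)\phi(t)\le2\phi(s+t)\big(\phi(s)+\phi(t)\big),\label{eq:split}\\
\sum_{\nu(s)=j}\phi(s)^2\lesssim2^{-3j/2},\quad \sum_{\nu(s)=j}\phi(s)\lesssim N^{1/4}2^{-j},\quad \sum_{\nu(s)=j,\ s\ne t}\phi(|s-t|)\lesssim1+N^{1/4}2^{-j}.\label{eq:level}
\end{gather}
Summing over $j<k$ gives
\begin{equation}\label{eq:sums}
\begin{gathered}
\sum\kappa_s\phi(s)^2\lesssim\kappa_1,\quad \sum\kappa_s\phi(s)\lesssim\kappa_1N^{1/4},\quad \sum\kappa_s\lesssim\kappa_1N,\quad \sum_{s\ne t}\kappa_s\phi(|s-t|)\lesssim\theta,\\
\sum\kappa_s^2\phi(s)^2\lesssim\kappa_1^2\log n,\quad \sum\kappa_s^2\phi(s)\lesssim\theta^2\phi(N),\quad \sum\beta_s\phi(s)\lesssim Kr^{-3/4}\phi(N).
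\end{gathered}
\end{equation}
In particular, $\sum\beta_s\lesssim Kr^{-3/4}$.

Call $z\in\R^d$ \emph{admissible} if $\|\Lambda^{t-1}z\|\lesssim\phi(t)$ for $1\le t\le N$. By \eqref{eq:decay}, this implies $\|\Lambda^{t-1}z\|_*\lesssim\phi(t)^2$. The first-order term of \eqref{eq:prod} is
\[
M^\lin=\sum_{s<N}\Lambda^{N-s-1}E_{\nu(s)}\Lambda^{s-1}.
\]

\begin{lemma}\label{lem:prod}
If $\theta\le(\log n)^{-2}$ and $x,z$ are admissible, then
\[
|x^T(M_k-\Lambda^{N-1})z|\lesssim\theta\phi(N)^2,\qquad |x^T(M_k-\Lambda^{N-1}-M^\lin)z|\lessapprox\theta^2\phi(N)^2 .
\]
\end{lemma}

\begin{proof}
For a sequence of vectors $v=(v_t)$, define $(\cD v)_t=\sum_{s<t}\Lambda^{t-s-1}E_{\nu(s)}v_s$ and
\[
|\!|\!|v|\!|\!|=\max_{t<N}\frac{\|v_t\|}{\phi(t)}+\frac1{\kappa_1\phi(N)}\sum_{t<N}\kappa_t\phi(N-t)\|v_t\|_* .
\]
By \eqref{eq:split} and \eqref{eq:sums}, the sequence $z^0_t=\Lambda^{t-1}z$ has $|\!|\!|z^0|\!|\!|\lesssim1$.

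Let $|\!|\!|v|\!|\!|\le1$, and put $\omega_s=\kappa_s\|v_s\|_*+\beta_s\phi(s)$. The same inequalities give $\sum\omega_s\phi(N-s)\lesssim\kappa_1\phi(N)$, and hence $\sum\omega_s\lesssim\kappa_1$. Test $E_{\nu(s)}v_s$ against $\Lambda^{t-s-1}h$ and $\Lambda^{t-s-1}G^{1/2}h$ for unit vectors $h$. Using \eqref{eq:decay}, we get
\begin{align}
\|(\cD v)_t\|&\lesssim\sum_{s<t}\big(\kappa_s\phi(t-s)\phi(s)+\omega_s\big)\lesssim\theta\phi(t),\notag\\
\|(\cD v)_t\|_*&\lesssim\sum_{s<t}\phi(t-s)\big(\kappa_s\phi(t-s)\phi(s)+\omega_s\big).\label{eq:star}
\end{align}
Multiply \eqref{eq:star} by $\kappa_t\phi(N-t)$ and sum over $t$. The terms with $\omega_s$ contribute at most a constant times $\theta\sum\omega_s\phi(N-s)\lesssim\theta\kappa_1\phi(N)$. Since $\phi^2$ is summable, the other terms contribute
\[
\sum_{s<t}\big(\kappa_s\phi(s)\big)\,\phi(t-s)^2\,\big(\kappa_t\phi(N-t)\big)\lesssim\sum_s\kappa_s^2\phi(s)^2\lesssim\theta\kappa_1\phi(N)\log n .
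\]
Thus $\cD$ has norm $O(\theta\log n)=o(1)$. Since $x$ is admissible, the right side of \eqref{eq:star} at $t=N$ also bounds $|x^T(\cD v)_N|$. Therefore
\begin{equation}\label{eq:test}
|x^T(\cD v)_N|\lesssim\kappa_1\phi(N)\,|\!|\!|v|\!|\!|=\theta\phi(N)^2|\!|\!|v|\!|\!| .
\end{equation}

The partial products $v_t=B_{\nu(t-1)}\cdots B_{\nu(1)}z$ satisfy $v=z^0+\cD v$. So $|\!|\!|v|\!|\!|\lesssim1$ and $|\!|\!|v-z^0|\!|\!|\lesssim\theta\log n$. Apply \eqref{eq:test} to $v$ and to $v-z^0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lin}}

We work on the event of Lemma~\ref{lem:rand}. Put $K_j=1+[\delta_j]_{r_j}$, and assume inductively that $K_j\le n^{\varepsilon/100}$ for all $j<k$.

\emph{Step 1: expansion.} Let $b_j=Y^T((I+D_{\delta_j})^{-1/2}-I)e$, so that $\|b_j\|\lesssim\|\delta_j\|_\infty$. From \eqref{eq:Y} and \eqref{eq:M},
\begin{equation}\label{eq:E}
E_j=-Y^TD_{\delta_j}Y-(b_j\gamma^T+\gamma b_j^T)+E_j',\qquad \|E'_j\|\lesssim\|\delta_j\|_\infty^2 .
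\end{equation}
With \eqref{eq:decay}, this gives $\langle E_j\rangle_{r_j}\lessapprox K_j$. So Lemma~\ref{lem:prod} applies with $K=L\max(1,K_0,\dots,K_{k-1})$.

By Lemma~\ref{lem:rand}(a), each $y_i/L$ is admissible. Put $q_i=\frac nry_i^TM_ky_i$ and $l_i=\frac nry_i^TM^\lin y_i$. Then
\begin{equation}\label{eq:q}
\|q-q^0-l\|_\infty\lessapprox K^2/r .
\end{equation}
By \eqref{eq:split} and \eqref{eq:level},
\begin{align}
\|l\|_\infty&\lessapprox\sum_{j<k}\frac{K_j}{\phi(N)^2}\sum_{\nu(s)=j}\phi(s)\phi(N-s)\Big(r_j^{-1/2}\big(\phi(s)+\phi(N-s)\big)+r_j^{-3/4}\Big)\notag\\
&\lessapprox r^{-1/2}\sum_{j<k}2^{-3j/4}K_j+Kr^{-3/4}.\label{eq:linf}
\end{align}
In particular, the mean $\bar q$ of $q$ is of order one. Note that $\delta_k=Hq/\bar q$.

\emph{Step 2: feedback.} We claim that
\begin{equation}\label{eq:claim}
Hl=\sum_{j<k}c_j\delta_j+\xi,\qquad |c_j|\lessapprox2^{-3j/2},\qquad \|\xi\|_\av\lessapprox K^2r^{-5/6}.
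\end{equation}

Suppose first that $r\ge\sqrt n$. Insert \eqref{eq:E} into $l$ and treat its three terms in turn.
\begin{itemize}
\item The first contributes $-\sum_s\frac nr(W_s\circ W_{N-s})\delta_{\nu(s)}$. By Lemma~\ref{lem:rand}(d) and \eqref{eq:level}, this equals $\sum c_j\delta_j$ plus an error whose $\|\cdot\|_\av$ norm is
\[
\lesssim r^{-1/2}\sum\kappa_s\lesssim Kn^{1/6}r^{-7/6}\le Kr^{-5/6}.
\]
\item By Cauchy--Schwarz in $i$, the second contributes $\lesssim r^{-1}\sum\kappa_s$ in that norm, which is smaller.
\item The third contributes $\lessapprox\phi(N)^{-2}\sum\kappa_s^2\phi(s)\phi(N-s)\lesssim K^2/r$ to each coordinate.
\end{itemize}
Applying $H$ at most doubles the error. This proves \eqref{eq:claim}.

Now suppose that $r<\sqrt n$, and take $c_j=0$. It suffices to bound $\sigma^Tl/n$ for $\sigma\perp\One$ with $\|\sigma\|_\infty\le2$. By symmetry we consider only the terms with $s\le N/2$. Put
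\[
Q=\Lambda^{(N-s-1)/2},\qquad X=\Lambda^{(s-1)/2}Y^TD_\sigma YQ .
\]
The $s$-th term of $\sigma^Tl/n$ is $r^{-1}\sum_a(Q\mathbf e_a)^TE_{\nu(s)}\Lambda^{(s-1)/2}X\mathbf e_a$. By \eqref{eq:spec} and \eqref{eq:decay}, $\|Q\|_F\lesssim\sqrt r$ and $\|G^{1/2}Q\|_F\lesssim\phi(N)\sqrt r$. By Lemma~\ref{lem:rand}(d),
\[
\|X\|_F^2=\sigma^T(W_s\circ W_{N-s})\sigma\lessapprox r\big(\phi(s)^2+r^{-1/2}\big).
\]
So the $s$-th term is $\lessapprox(\phi(s)+r^{-1/4})(\kappa_s\phi(s)+\beta_s)$ in absolute value. By \eqref{eq:sums}, the sum over $s$ is
\[
\lessapprox K\big(n^{-1/2}+n^{-1/3}r^{-5/12}+r^{-1}\big)\lesssim K/r .
\]
This proves \eqref{eq:claim} in the second case.

\emph{Step 3: closing the induction.} The vector $\xi$ also satisfies the bound \eqref{eq:linf}, since $\|c_j\delta_j\|_\infty\lessapprox2^{-3j/2}K_jr^{-1/2}$. Apply Lemma~\ref{lem:rand}(b) to $\xi$ and to the error in \eqref{eq:q}. Apply Lemma~\ref{lem:rand}(c) to $q^0$, and use $[\delta_j]_r\le K_j$. We obtain
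\[
K_k\lessapprox1+\sum_{j<k}2^{-3j/4}K_j+K^2r^{-1/12}.
\]
The last term is at most one, because $r\ge n^{3\varepsilon/2}$. The discrete Gronwall inequality now gives
\[
K_k\le L\prod_{j\ge0}(1+L2^{-3j/4})=\exp\big(O((\log\log n)^2)\big)=n^{o(1)} .
\]
This closes the induction.

\emph{Step 4: the remaining bounds.} By Lemma~\ref{lem:prod}, $z^TM_kz\lesssim\phi(N)^2=r/n$ for admissible $z$. We use three families of admissible vectors.
\begin{itemize}
\item The vectors $\phi(N)z$ with $\|z\|=1$ give $\|M_k\|\lesssim1$. Since all $q_i\asymp1$, it follows that $\|R_k\|\lesssim n/r$.
\item The vectors in $\{\pm n^{-1/2}\}^d$ are admissible by \eqref{eq:spec}. Averaging over them gives $\tr M_k\lesssim r$.
\item The vectors $\sqrt{n_0/n}\,Pz$ with $\|z\|=1$ are admissible by \eqref{eq:decay}. They give $\|PM_kP\|\lesssim r/n_0$.
\end{itemize}
Hence $\tr(PM_{k+1})\le\|B_k\|\,\|PM_kP\|\tr M_k\lesssim r^2/n_0$, which we use with $k=k_1-1$.

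Finally, \eqref{eq:decay} and \eqref{eq:sums} give $\|M^\lin\|\lesssim\kappa_1N^{1/4}+Kr^{-3/4}$. Lemma~\ref{lem:prod} with the first family gives $\|M_k-\Lambda^{N-1}-M^\lin\|\lessapprox K^2/r$. At $k=k_1$, both are at most $n^{o(1)}r^{-3/4}$. \qed

\subsection{Proof of Lemma~\ref{lem:mf}}

\emph{(a)} Sign symmetry shows that $S(M)$ is diagonal in an eigenbasis of $M$. For a standard Gaussian vector $g$, Cauchy--Schwarz gives
\[
s_1=\E\Big[g_1^2\Big/\sum_b\mu_bg_b^2\Big]\ge(\E|g_1|)^2/\tr M .
\]
Next use the formula $s_a=\frac12\int_0^\infty\frac{\mu_a}{1+t\mu_a}\prod_b(1+t\mu_b)^{-1/2}\,dt$; see~\cite{DTV}. For $a\ne1$ and $\mu=\mu_a>0$, it gives
\[
\sqrt\mu\,s_1-s_a=\frac{\sqrt\mu-\mu}2\int_0^\infty\frac{1-t\sqrt\mu}{\big((1+t)(1+\mu t)\big)^{3/2}}\prod_{b\ne1,a}(1+t\mu_b)^{-1/2}\,dt .
\]
The fraction inside the integral changes sign once, from positive to negative. It has integral zero, by the substitution $t\mapsto1/(\mu t)$. The product is nonincreasing in $t$. So the right side is nonnegative.

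\emph{(b)} Realize the first $n_0$ columns of $U$ as $H\Gamma(\Gamma^TH\Gamma)^{-1/2}$, where $\Gamma\in\R^{n\times n_0}$ is standard Gaussian with rows $g_i$. W.h.p.\ $\|\Gamma^TH\Gamma/n-I\|\lesssim\sqrt{n_0/n}$. Together with $1-\lambda_{n_0}\lesssim(n_0/n)^{2/3}$, this gives
\[
\sum_i\|\sqrt n(I-P)y_i-g_i\|^2\lesssim n_0^2 .
\]
Let $Q=M^{1/2}(I-P)$, so that $1/2\le\|Q\|\le1$. Since $\|YPM^{1/2}\|_F^2\lesssim\tr(PM)$,
\begin{equation}\label{eq:couple}
\frac1n\sum_i\|\sqrt nM^{1/2}y_i-Qg_i\|\lesssim n^{-1/40}.
\end{equation}

Put $h=n^{-1/80}$ and $\chi(z)=z/\max(\|z\|,h)$. Let $f$ be one of the functions $v^T\chi$, $(v^T\chi)^2$ and $1-\|\chi\|$, where $\|v\|\le1$. These are bounded by one and are $O(1/h)$-Lipschitz.

By polar decomposition, the functions $g\mapsto f(Qg)$ depend on $O(n_0^2)$ bounded parameters. Hoeffding's inequality and a net show that, w.h.p., all their averages over the $g_i$ lie within $Ln_0/\sqrt n$ of their expectations. By \eqref{eq:couple}, replacing $Qg_i$ by $\sqrt nM^{1/2}y_i$ costs $O(h)$. Replacing $Qg$ by a $\mathcal N(0,M)$ vector in the expectation also costs $O(h)$.

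Finally, the distance from $\chi(z)$ to $z/\|z\|$ is $1-\|\chi(z)\|$. The expectation of this quantity is $O(h)$, because $\|M\|=1$, and so its sample average is $O(h)$ too. Hence $\|m\|+\|\Sigma-S(M)\|\lesssim h$. \qed

\subsection{Proof of Proposition~\ref{prop:null}}

In this subsection $n$ is fixed, and constants may depend on it. Fix unit vectors $v_1,\dots,v_n$ spanning $\R^\rho$, where $\rho\ge2$. For $M\succ0$, put $p_i=Mv_i/(v_i^TMv_i)^{1/2}$, and let $\bar p$ be their mean. We interpolate between no centering and full centering, as in the de-escalation of~\cite{YZ}:
\[
f_t(M)=\frac1n\sum_ip_ip_i^T-t\,\bar p\bar p^T,\qquad 0\le t\le1 .
\]
One CONCOR step on the tokens $M^{1/2}v_i/\|M^{1/2}v_i\|$ is the map $M\mapsto f_1(M)$. Each $f_t$ is homogeneous of degree one. Let $\mathcal P$ be the space of positive definite matrices modulo scalars, with its $GL_\rho$-invariant metric and volume.

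\begin{lemma}\label{lem:vol}
On the set $\{M\succ0:f_1(M)\succ0\}$, the map $f_1$ is an injective local diffeomorphism. Where also $\|m\|\le1/10$, it expands the volume of $\mathcal P$ by a factor at least $1.4$.
\end{lemma}

\begin{proof}
By equivariance we may compute derivatives at $M=I$, where $v_i=x_i$. Write $\avg$ for the average over tokens $x$. For symmetric $V$, put $z=V(x-m)$ and $a=m^TVm$. The derivative of $p$ in the direction $V$ is $Vx-\frac12(x^TVx)x$, and $x^TVx=a+(x+m)^Tz$. Therefore
\begin{align*}
\tr(V\,df_0(V))&=\avg\big(2\|Vx\|^2-(x^TVx)^2\big)\ge\avg\|Vx\|^2,\\
\tr(V\,df_1(V))+a\tr(V\Sigma)&=\avg\big(2\|z\|^2-(x^Tz)^2-(x^Tz)(m^Tz)\big)\\
&\ge(1-\|m\|)\avg\big(2\|z\|^2-(x^Tz)^2\big).
\end{align*}
Let $J_t(V)=df_t(V+taI)=df_t(V)+ta\,f_t(I)$. Then $\tr(VJ_t(V))$ equals $(1-t)$ times the first expression, plus $t$ times the second, plus $t(1-t)a^2$. So $df_t$ is invertible if $t<1$ or if $\Sigma\succ0$.

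For $t<1$ we have $0\prec f_t(M)\preceq M$ and $\tr f_t(M)\ge(1-t)\frac1n\sum_iv_i^TMv_i\ge c_t\tr M$. Hence $f_t$ induces a proper local diffeomorphism of the contractible space $\mathcal P$, and is therefore injective. If $f_1$ took the same positive definite value at two points, the implicit function theorem would give two preimages under $f_t$ for $t$ near $1$. So $f_1$ is injective.

For the Jacobian, let $\Delta=\rho(\rho+1)/2$, and let $\sigma_i$ be the eigenvalues of $\Sigma$. The quadratic form $Q_0(V)=\avg\|z\|^2$ has determinant
\[
\prod_{i\le j}\frac{\sigma_i+\sigma_j}2\ge(\det\Sigma)^{(\rho+1)/2}.
\]
Relative to $Q_0$, the form $\avg(x^Tz)^2$ has eigenvalues in $[0,1]$. Their sum is at most $\rho$, because $(x^Tz)^2\le Q_0(V)\,(x-m)^T\Sigma^{-1}(x-m)$.

We have $2-s\ge2^{1-s}$ on $[0,1]$. Also, a real matrix with positive definite symmetric part has determinant at least that of its symmetric part. Since $\det J_1=(1+\|m\|^2)\det df_1$, the volume factor is
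\[
\frac{\det df_1}{(\det\Sigma)^{(\rho+1)/2}}\ge\frac{0.9^{\Delta}\,2^{\Delta-\rho}}{1.01}\ge\frac{(0.9\cdot2^{1/3})^{3}}{1.01}>1.4 .
\]
Here we used $\Delta-\rho\ge\Delta/3$ and $\Delta\ge3$.
\end{proof}

Let $\cE_\rho$ be the manifold of correlation matrices of rank $\rho$. We prove the proposition in five steps.

\emph{Step 1: absolute continuity.} Lift $F$ to positive semidefinite matrices $C$ of rank $\rho$ with positive diagonal, by $C\mapsto CDHDC$ with $D=\diag(C_{ii}^{-1/2})$. Where the rank does not drop, the lift preserves the range of $C$ and acts as $f_1$ on the matrices with a given range. It is thus an injective local diffeomorphism there. It commutes with the free action of positive diagonal scalings. Hence $F$ is an injective local diffeomorphism from $\{R\in\cE_\rho:\Sigma\succ0\}$ into $\cE_\rho$. For $\rho=n-1$, this domain has full measure.

The analytic map $F$ sends almost all of $\cE_n$ into $\cE_{n-1}$. It is a submersion at $I$, since the matrices $VH+HV$ with $V$ symmetric fill the tangent space at $H$ to the matrices of corank one. So it is a submersion almost everywhere. The law of $R_0$ is absolutely continuous on $\cE_{n-1}$ if $p=n$, and on $\cE_n$ if $p>n$. It follows that every $R_k$ with $k\ge1$ has an absolutely continuous law on $\cE_{n-1}$.

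\emph{Step 2: the limit set has constant rank.} Suppose that $\|m\|\le1/20$ for all large $k$. Let $\Omega$ be the set of limit points of $(R_k)$, and let $\rho$ be the least rank in $\Omega$. By \eqref{eq:square}, $\lambda_{\rho+1}(R_k)\to0$. Thus $\Omega$ is a compact subset of $\cE_\rho$. Since $F(\Omega)\subset\Omega$, we have $\Sigma\succ0$ on $\Omega$.

If $\rho=1$, then $\Omega$ is a finite set of sign matrices. These are fixed points, so $R_k$ converges. Otherwise $2\le\rho\le n-1$, and $\Omega\subset\cK'$ for some rational $c>0$, where
\[
\cK'=\{R\in\cE_\rho:\Sigma\succeq2cI,\ \|m\|\le\tfrac1{20}\},\qquad \cK=\{R\in\cE_\rho:\Sigma\succeq cI,\ \|m\|\le\tfrac1{10}\}.
\]
Both sets are compact. Let $\mathcal W$ be the set of $R\in\cE$ whose whole orbit stays within distance $\eta$ of $\cK'$. By Step 1, it suffices to show that $\mathcal W\cap\cE_{n-1}$ is null for some $\eta>0$.

\emph{Step 3: the set $\mathcal Z$ of points whose orbit stays in $\cK$ is null in $\cE_\rho$.} Fix $(v_i)$. Let $\mathcal Z_0$ be the set of $M$, in a given ball of $\mathcal P$, whose tokens define a point of $\mathcal Z$. By Lemma~\ref{lem:vol},
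\[
\operatorname{vol}f_1^k(\mathcal Z_0)\ge1.4^k\operatorname{vol}\mathcal Z_0 .
\]
Each step moves $M$ a bounded distance, because $cI\preceq\Sigma\preceq I$. So $f_1^k(\mathcal Z_0)$ lies in a ball of radius $O(k)$.

On $\cK$, the Cauchy--Binet formula provides $\rho$ tokens whose Gram determinant is bounded below. In the basis formed by the corresponding $v_i$, the form $M$ is then within bounded distance of a diagonal form. There are finitely many such bases, so $f_1^k(\mathcal Z_0)$ is covered by $O(k^\rho)$ balls of a fixed radius. This polynomial bound forces $\operatorname{vol}\mathcal Z_0=0$.

Thus, for every spanning $(v_i)$ and almost every $g\in GL_\rho$, the vectors $(gv_i)$ do not define a point of $\mathcal Z$. By Fubini's theorem, $\mathcal Z$ is null. This finishes the case $\rho=n-1$.

\emph{Step 4: a shadowing map.} Let $\rho<n-1$. We work in the affine space of symmetric matrices with unit diagonal. Choose smooth maps $\tilde F$ and $\tilde G$ of this space, with bounded derivatives, as follows. Near $\cK$, the map $\tilde F$ equals $F$. Near $F(\cK)$, the map $\tilde G$ is the nearest-point projection onto $\cE_\rho$ followed by $F^{-1}$.

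Put $\Phi_k=\tilde G^k\circ\tilde F^k$ and $\Psi_k=\Phi_{k+1}-\Phi_k$. Choose $b\ge2$, independent of $\eta$, large enough that for $k\ge1$ the first two derivatives of $\tilde F^k$, $\tilde G^k$ and $\Psi_k$ are bounded by $b^k$.

Suppose that $R\in\cE$ lies within $\eta b^{-k}$ of $\mathcal W$. Its first $k$ iterates then stay within $2\eta$ of $\cK'$. There $\dist(\cdot,\cE_\rho)$ is comparable to $\lambda_{\rho+1}(\cdot)$. So, after enlarging $b$, \eqref{eq:square} gives $\dist(F^k(R),\cE_\rho)\le(b\eta)^{2^k}$. Since $\tilde G\circ\tilde F$ is the identity on $\cK$,
\[
\|\Psi_k(R)\|\lesssim\epsilon_k:=b^k(b\eta)^{2^k}.
\]
For small $\eta$, the limit $\Phi=\lim\Phi_k$ therefore exists on $\mathcal W$ and is within $O(\eta)$ of the identity. It satisfies $\Phi=\tilde G\circ\Phi\circ F$. Hence $\Phi$ takes values in $\cK$, and $F\circ\Phi=\Phi\circ F$. This shows that $\Phi(\mathcal W)\subset\mathcal Z$.

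\emph{Step 5: $\mathcal W\cap\cE_{n-1}$ is null.} Put $t_k=\eta b^{-2k}$. The set $\cE$ is convex with nonempty interior. At a point of $\mathcal W$, take difference quotients of step comparable to $t_k$ toward the points of a fixed interior ball. This gives $\|d\Psi_k\|\lesssim\epsilon_k/t_k+b^kt_k$ on $\mathcal W$.

The same expression bounds the Lipschitz constant of $\Psi_k$ on $\mathcal W$. Use Taylor's formula for pairs closer than $t_k$, and the bound $\epsilon_k$ for the other pairs. Summing over $k\ge1$ shows that $\Phi-\Phi_1$ is $O(\eta)$-Lipschitz on $\mathcal W$.

Cover $\cK'$ by finitely many small neighborhoods, on each of which a fixed $\rho\times\rho$ principal block is invertible. On such a neighborhood, the Schur complement of that block is a submersion onto symmetric matrices of order $n-\rho$. Its zero set is $\cE_\rho$, and the level sets of its positive semidefinite values of corank one foliate $\cE_{n-1}$.

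The smooth map $\Phi_1$ is the identity on $\cK$. So it is uniformly bi-Lipschitz on each level set, provided the neighborhood is small. For small $\eta$, the map $\Phi$ is then bi-Lipschitz on the part of $\mathcal W$ in each level set, and it sends that part into the null set $\mathcal Z$. The level sets have the same dimension as $\cE_\rho$, so each such part is null. Fubini's theorem shows that $\mathcal W\cap\cE_{n-1}$ is null. \qed

\end{document}
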